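# Beyond the Quadratic Error Bound for κλ-Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The κλ-Policy Iteration algorithm combines a multiple-step improvement stage, controlled by κ, with a partial evaluation stage, controlled by λ. Its known performance guarantee requires λ ≥ κ, does not depend on λ, and amplifies errors by the square of the effective horizon. In this work, we prove a sharper guarantee for the same algorithm. It holds for all κ, λ ∈ [0,1], which settles the open case λ < κ, and it is strictly smaller than the known one whenever 0 < κ ≤ λ < 1. For κ-Value Iteration with 0 < κ < 1, it lowers the horizon exponent from 2 to 3/2 and is tight up to an absolute constant. We also obtain an explicit exponent below 2 on an open set of parameters, and show that the quadratic bound is attained when λ = 1.

## 1 Introduction

Approximate Policy Iteration (PI) and Value Iteration (VI) can turn small errors into a large loss. For both, the classical worst-case amplification is quadratic in the horizon (Bertsekas & Tsitsiklis, 1996). The same bound holds for the usual interpolations between them (Scherrer, 2013), and for modified PI it is tight at every evaluation depth (Lesner & Scherrer, 2013).

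Efroni et al. (2018a) extended this theory to multiple-step improvement. Their most general algorithm, κλ-PI, contains κ-VI (λ = κ) and κ-PI (λ = 1). Their Theorem 9 states that for λ ∈ [κ,1], evaluation errors of size ε and improvement errors of size δ lead to

$$\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|_\infty\le\frac{2\xi\epsilon+\delta}{(1-\xi)^2},\qquad \xi=\frac{\gamma(1-\kappa)}{1-\gamma\kappa}.\tag{1}$$

They leave the range λ < κ open. In (1), lookahead helps only by replacing γ with ξ. We show that it has a second effect: it averages consecutive iterates, which limits how fast they can change.

We begin with an identity that relates the two stages of the algorithm, and deduce geometric convergence for λ < κ. We then give our main result, Theorem 3, a closed-form refinement of (1) for all κ and λ. For fixed λ = κ ∈ (0,1) it is of order $(1-\gamma)^{-3/2}$. A finer argument gives a subquadratic bound on an open region below this diagonal.

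Next, we prove lower bounds. They determine the worst-case loss of κ-VI up to an absolute constant and that of κ-PI exactly, and the two differ polynomially in the horizon. We end by discussing earlier work and the cases that remain open.

## 2 Preliminaries

We consider a finite Markov Decision Process (MDP) with discount factor γ ∈ (0,1). A stationary, possibly randomized, policy π has reward vector $r^\pi$, transition matrix $P^\pi$, value $v^\pi$ and Bellman operator $T^\pi v=r^\pi+\gamma P^\pi v$. An optimal policy $\pi^*$ has value $v^*$. Inequalities between vectors are component-wise, and scalars are identified with constant vectors.

For $t\in[0,1]$, the vector $T_t^\pi v$ is the unique solution of

$$T_t^\pi v=T^\pi\big((1-t)v+t\,T_t^\pi v\big).\tag{2}$$

Equivalently,

$$T_t^\pi v=v+(I-\gamma tP^\pi)^{-1}(T^\pi v-v)=v^\pi+G_t^\pi(v-v^\pi),\tag{3}$$

where $G_t^\pi=\gamma(1-t)(I-\gamma tP^\pi)^{-1}P^\pi$. This is a stochastic matrix multiplied by $\xi_t=\frac{\gamma(1-t)}{1-\gamma t}$. We write $\xi=\xi_\kappa$.

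The vector $T_\kappa v=\max_\pi T_\kappa^\pi v$ is the optimal value of a surrogate MDP with discount γκ and rewards $r^\pi+\gamma(1-\kappa)P^\pi v$. Its Bellman equation gives

$$T_\kappa v\ge T^\pi\big((1-\kappa)v+\kappa T_\kappa v\big)\quad\text{for every }\pi.\tag{4}$$

A *run* of κλ-PI with errors ε, δ ≥ 0 is any sequence, started from any $v_0$, such that

$$T_\kappa^{\pi_{k+1}}v_k\ge T_\kappa v_k-\delta,\qquad v_{k+1}=T_\lambda^{\pi_{k+1}}v_k+\epsilon_{k+1},\qquad\|\epsilon_{k+1}\|_\infty\le\epsilon .$$

This is the error model of (1). The loss of a run is $L=\limsup_k\|v^*-v^{\pi_k}\|_\infty$. For given γ, κ, λ, ε, δ, let $L^*$ be the supremum of $L$ over all finite MDPs and runs. Throughout,

$$\eta=2\xi\epsilon+\delta,\qquad \nu=|\lambda-\kappa|,\qquad \beta=\frac{\gamma(\lambda-\kappa)}{1-\gamma\lambda}.$$

## 3 κλ-PI with λ < κ

In this section we show that the error-free algorithm converges when it evaluates less deeply than it plans. The analysis of Efroni et al. (2018a) writes $T_\lambda^\pi$ as a convex combination of powers of $T_\kappa^\pi$, which requires λ ≥ κ. The following relations need no such condition.

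**Lemma 1 (Relating the two stages).** *Let κ, λ ∈ [0,1], $w=T_\kappa^\pi v$, $z=T_\lambda^\pi v$ and $x=T_\kappa^\pi z$. Then*

*(i) $x=T_\lambda^\pi w$;*

*(ii) $w-z=\beta Q(v-w)$ for a stochastic matrix $Q$;*

*(iii) $(1-\kappa)z=(1-\lambda)w+(\lambda-\kappa)x$.*

*Proof.* Claim (i) follows from (3), since $G_\kappa^\pi$ and $G_\lambda^\pi$ commute. Subtracting two instances of (2) gives

$$w-z=\gamma P^\pi\big[(\lambda-\kappa)(v-w)+\lambda(w-z)\big]=\gamma P^\pi\big[(\lambda-\kappa)(v-z)+\kappa(w-z)\big].$$

The first form yields (ii), with $Q=(1-\gamma\lambda)(I-\gamma\lambda P^\pi)^{-1}P^\pi$. The second yields $(1-\kappa)(w-z)=(\lambda-\kappa)G_\kappa^\pi(v-z)=(\lambda-\kappa)(w-x)$, which is (iii). ∎

**Theorem 2.** *Let 0 ≤ λ < κ < 1 and ε = δ = 0. Then*

$$\|v^*-v_k\|_\infty\le\Big(1+\frac{2\gamma\nu}{1-\gamma\kappa}\Big)\,\xi_\lambda^k\,\|v^*-v_0\|_\infty .$$

*Proof.* Put $w_k=T_\kappa v_k$ and $R=\|v^*-v_0\|_\infty$. Since $T_\kappa^{\pi_k}v_k\le w_k$, Lemma 1(iii) gives, for $k\ge1$,

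$$(1-\kappa)v_k\ge(1-\lambda)w_{k-1}-\nu w_k.\tag{5}$$

By (4), $w_k\ge T^{\pi^*}((1-\lambda)w_{k-1}+\lambda w_k)$. Hence $\max(v^*-w_k)\le\xi_\lambda\max(v^*-w_{k-1})$, and so $v^*-w_k\le\xi\xi_\lambda^kR$.

In the other direction, (3) gives $T_t^\pi v^*\le v^*$ for all $t$ and π. Hence $v_k-v^*\le\xi_\lambda^kR$ and $w_k-v^*\le\xi\xi_\lambda^kR$. Inserting both bounds on $w$ into (5),

$$(1-\kappa)(v^*-v_k)\le(1-\lambda+\nu\xi_\lambda)\,\xi\,\xi_\lambda^{k-1}R .$$

Dividing by $1-\kappa$ gives the stated constant. ∎

**Remark 1.** The rate $\xi_\lambda$ is exact for an MDP with one state and one action. When κ = 1, every error-free improvement step returns an optimal policy.

## 4 A Sharper Sensitivity Analysis

We now allow errors in both stages. Define

$$\mu=\min\{\kappa,\lambda\},\qquad p=\min\{\kappa,\lambda,1-\kappa,1-\lambda\},\qquad a=1-\gamma+\gamma\nu,$$

$$\Omega=\frac{a+\sqrt{a^2+4\gamma(1-\gamma)p}}{2},\qquad\sigma=\frac{\Omega-a}{1-\gamma\mu}.\tag{6}$$

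The quantity σ is non-negative, and it is positive exactly when κ and λ both lie in (0,1). Our main result is proved in Appendix A.

**Theorem 3.** *For all κ, λ ∈ [0,1], every run satisfies*

$$\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|_\infty\le\frac{2\xi\epsilon+\delta}{1-\xi_\mu}\left(1+\frac{\xi}{1-\xi+\sigma}\right).$$

**Remark 2.** For λ ≥ κ, replacing σ by 0 recovers (1). The new bound is therefore strictly smaller whenever 0 < κ ≤ λ < 1 and η > 0. For such fixed parameters, its ratio to (1) tends to $\nu/(\nu+p)$ as γ → 1. At κ = λ = 1/2 the bound equals $\eta/((1-\xi)\sqrt{1-\gamma})$. For γ = 0.99 this is 505η, whereas (1) gives about 2550η.

Near the diagonal the gain is polynomial. Let

$$\Lambda=\min\left\{\frac1{(1-\xi)^2},\ \frac1{\sqrt\kappa\,(1-\xi)^{3/2}}\right\}.$$

**Corollary 4.** *(a) If λ = κ, then $L^*\le\sqrt2\,\eta\Lambda$.*

*(b) If $p>0$ and $\nu\le\sqrt{1-\gamma}$, then $L^*\le3\eta/(p(1-\gamma)^{3/2})$.*

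*Proof.* (a) We have $L^*\le\eta/(1-\xi)^2$, which also covers κ ∈ {0,1}. Otherwise $\Omega^2\ge\gamma(1-\gamma)\kappa(1-\kappa)$, and

$$1+\frac{\xi}{1-\xi+\sigma}=1+\frac{\gamma(1-\kappa)}{\Omega}\le1+\sqrt{\frac{\xi}{\kappa(1-\xi)}}\le\sqrt{\frac{2}{\kappa(1-\xi)}} .$$

(b) Here $\Omega\le\frac52\sqrt{1-\gamma}$ and $\sigma\ge\Omega-a=\gamma(1-\gamma)p/\Omega$. It remains to use $\xi,\xi_\mu\le\gamma$ and $p\le\frac12$. ∎

The window in (b) shrinks as γ → 1. Below the diagonal, a polynomial gain also holds for fixed λ ≠ κ (see Appendix B for a proof).

**Theorem 5.** *Let 0 < λ < κ with 2ν < 1 − λ, and set*

$$\rho=\frac{\lambda(1-\lambda)+2\nu}{2\lambda(1-\lambda)+2\nu},\qquad\alpha=\frac{\arccos 0}{\arccos\rho}.$$

*There is a constant $c(\kappa,\lambda)$ such that $L^*\le c(\kappa,\lambda)\,\eta\,(1-\gamma)^{-\alpha}$ for all γ ∈ [1/2,1).*

**Remark 3.** The exponent α decreases to 3/2 as κ decreases to λ. It is below 2 exactly when $\nu<\lambda(1-\lambda)/\sqrt2$. For example, κ = 0.55 and λ = 0.5 give α ≈ 1.66.

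## 5 Tightness: κ-VI versus κ-PI

This section shows that the exponent 3/2 cannot be lowered, and that the worst-case loss does depend on λ. The constructions are in Appendix C.

**Theorem 6.** *(a) If λ = κ, then $\frac15\eta\Lambda\le L^*\le\sqrt2\,\eta\Lambda$.*

*(b) If κ, λ < 1, there is $c'(\kappa,\lambda)>0$ such that $L^*\ge c'(\kappa,\lambda)\,\eta\,(1-\gamma)^{-3/2}$ for all γ ∈ [1/2,1).*

*(c) If λ = 1, then $L^*=\eta/(1-\xi)^2$.*

**Remark 4.** Part (a) is uniform in γ, κ, ε and δ. For fixed κ ∈ (0,1), the algorithms κ-VI and κ-PI share their improvement step and their guaranteed convergence rate ξ. Nevertheless, the worst-case loss of κ-PI is larger by a factor of order $(1-\gamma)^{-1/2}$.

## 6 Relation to Existing Works

The closest result is (1), which to our knowledge was the best max-norm guarantee for κλ-PI. The commutation in Lemma 1(i) appears in Efroni et al. (2018a). Lemma 1(iii) is a resolvent identity, and for λ ≥ κ it is a form of their Lemma 8. The connection between these operators and proximal maps is developed by Bertsekas (2018). Splitting the loss into a value error and a Bellman residual, as we do in Appendix A, is standard (Scherrer, 2013).

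Efroni et al. (2018b) study approximate κ-greedy schemes in weighted norms, using concentrability coefficients. Efroni et al. (2019) show that $h$-step improvement followed by partial evaluation need not contract. They modify the backup and obtain the bound $(2\gamma^h\epsilon+\delta)/((1-\gamma)(1-\gamma^h))$, which is quadratic for fixed $h$. Theorem 2 shows that κ-greedy improvement converges without such a modification. Lesner & Scherrer (2013) approach a linear dependence on the horizon by using non-stationary policies. Our bounds concern the stationary policies of the unmodified algorithm.

The square-root gain rests on an idea from the theory of Krasnosel'skii–Mann iterations: bound the differences between all pairs of iterates, and read the recursion as an absorbed random walk (Baillon & Bruck, 1996; Cominetti et al., 2014; Bravo & Cominetti, 2018). Bravo et al. (2019) extend it to inexact iterations, and Lee & Ryu (2025) obtain such rates for relaxed VI in average-reward MDPs. That theory concerns nonexpansive maps. For λ ≠ κ, the κλ-PI update can be discontinuous, so we use one-sided differences and feed the residual back into their recursion.

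Theorem 5 uses three walks in place of two, in the spirit of Karlin & McGregor (1959), together with the exit-time theorem of Denisov & Wachtel (2015).

## 7 Discussion and Future Work

We proved that κλ-PI converges and tolerates errors for every choice of its parameters, and we determined the worst-case loss of κ-VI and κ-PI.

The picture off the diagonal is incomplete. For fixed 0 < κ < λ < 1, Theorem 3 improves (1) by a constant factor only, and we have shown only that the true exponent lies in [3/2, 2]. The proof of Theorem 5 does not extend to this range, because one of its step distributions acquires a negative weight. We also do not know whether the exponent α is sharp.

## Appendix A. Proof of Theorem 3

Fix a run. It is bounded, since $\|v_{k+1}\|_\infty\le\xi_\lambda\|v_k\|_\infty+\text{const}$. For a bounded sequence of vectors, write

$$M(\phi_k)=\limsup_{k\to\infty}\max_s\phi_k(s).$$

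The functional $M$ is monotone, subadditive, positively homogeneous and invariant under shifts of $k$. It also satisfies $M(Q_k\phi_k)\le M(\phi_k)$ for stochastic matrices $Q_k$. It may be negative, which does not affect the arguments below.

Set $P_k=P^{\pi_{k+1}}$ and

$$u_k=T_\kappa v_k,\quad w_k=T_\kappa^{\pi_{k+1}}v_k,\quad z_k=T_\lambda^{\pi_{k+1}}v_k,\quad x_{k+1}=T_\kappa^{\pi_{k+1}}z_k .$$

The definition of a run gives

$$w_k\le u_k\le w_k+\delta,\qquad x_k\le u_k+\xi\epsilon.\tag{7}$$

Let $B=M(v_k-w_k)$ and $D=(1+\beta)B-\epsilon$. Since $1+\beta=\frac{1-\gamma\kappa}{1-\gamma\lambda}=\frac{1-\xi_\lambda}{1-\xi}$,

$$(1-\gamma\kappa)|\beta|B=\gamma\nu(D+\epsilon).\tag{8}$$

By Lemma 1(ii),

$$M(w_k-z_k)\le\beta B\ \text{ if }\lambda\ge\kappa,\qquad M(z_k-w_k)\le|\beta|B\ \text{ if }\lambda<\kappa.\tag{9}$$

When λ < κ, we have $\gamma(1-\kappa+\nu\xi)=\xi(1-\gamma\lambda)$. In that case Lemma 1(iii) and (7) give

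$$\gamma\big[(1-\kappa)v_k+\kappa u_k\big]\ge\gamma\big[(1-\lambda)w_{k-1}+\lambda u_k\big]-\xi(1-\gamma\lambda)\epsilon.\tag{10}$$

**Lemma 7 (From the residual to the loss).** $L\le(\eta+\xi D)/(1-\xi_\mu)$.

*Proof.* Let $E=M(v^*-w_k)$. Lemma 1(ii), with 1 in place of λ, gives $M(w_k-v^{\pi_{k+1}})\le\xi B/(1-\xi)$. Hence $L\le E+\xi B/(1-\xi)$.

Suppose λ ≥ κ. From $v^*-u_k\le G_\kappa^{\pi^*}(v^*-v_k)$, (7) and (9), we get $E\le\delta+\xi(E+\beta B+\epsilon)$. Thus $(1-\xi)L\le\delta+\xi\epsilon+\xi(1+\beta)B=\eta+\xi D$.

Suppose λ < κ, and let $E'=M(v^*-u_k)$. By (4) with $\pi^*$, (10) and (7),

$$E'\le\gamma E'+\gamma(1-\lambda)\delta+\xi(1-\gamma\lambda)\epsilon .$$

So $E\le E'+\delta\le(\delta+\xi\epsilon)/(1-\xi_\lambda)$. Adding $\xi B/(1-\xi)=\xi(D+\epsilon)/(1-\xi_\lambda)$ gives the claim. ∎

**Lemma 8 (An absorbed walk).** *Let $p,\nu\ge0$ be any numbers with $2p+\nu\le1$, and define $a$ and Ω from them as in (6). Let $c\in\mathbb R$, and let $f$ be a bounded sequence with $f(0)=0$ and*

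$$f(n)\le c+\gamma\big[pf(n+1)+(1-2p-\nu)f(n)+(p+\nu)f(n-1)\big],\qquad n\ge1.\tag{11}$$

*Then $f(1)\le c/\Omega$.*

*Proof.* Let $\theta=1-(1-\gamma)/\Omega\in[0,1)$. The equation $\Omega(\Omega-a)=\gamma(1-\gamma)p$ is equivalent to

$$(1-\gamma)\theta=\gamma(1-\theta)\big(\nu+p(1-\theta)\big).$$

Therefore $F(n)=c(1-\theta^n)/(1-\gamma)$, with $F(0)=0$, satisfies (11) with equality. The finite number $S=\sup_{n\ge0}(f-F)(n)$ is non-negative and obeys $S\le\gamma S$. So $S=0$ and $f(1)\le F(1)=c/\Omega$. ∎

By Lemma 7, it remains to show that $D\le\eta/(1-\xi+\sigma)$. We treat both cases together, with the following notation.

| Case | $h_k$ | $e$ | $e'$ |
|---|---|---|---|
| λ ≥ κ | $z_k$ | $\delta+\beta B$ | $\gamma(2-\kappa-\lambda)\epsilon$ |
| λ < κ | $w_k$ | $\delta$ | $\gamma(1-\kappa)(\epsilon-\beta B)+\xi(1-\gamma\lambda)\epsilon$ |

In both cases $M(u_k-h_k)\le e$. Define $f(0)=0$ and $f(n)=M(h_k-u_{k+n})+e$ for $n\ge1$. Then $f$ is bounded, and $M(h_k-h_{k+n})\le f(n)$ for all $n\ge0$.

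*Step 1: $D\le f(1)$.* If λ ≥ κ, the inequality $v_{k+1}-w_{k+1}\le z_k-u_{k+1}+\epsilon+\delta$ gives $B\le f(1)-\beta B+\epsilon$. If λ < κ, we use $v_{k+1}-w_{k+1}\le\epsilon+(z_k-w_k)+(w_k-w_{k+1})$ and (9) to get

$$D\le M(w_k-w_{k+1})\le f(1).\tag{12}$$

*Step 2: the recursion.* Let $\bar\mu=\max\{\kappa,\lambda\}$ and $n\ge1$. Expand $h_k$ by (2) and bound $u_{k+n}$ by (4), both with the policy $\pi_{k+1}$. The rewards cancel, leaving

$$h_k-u_{k+n}\le\gamma P_k\big[(1-\bar\mu)v_k+\bar\mu h_k-(1-\kappa)v_{k+n}-\kappa u_{k+n}\big].$$

If λ ≥ κ, replace $v_k$ and $v_{k+n}$ by $z_{k-1}$ and $z_{k+n-1}$, each with error at most ε. If λ < κ, use $M(v_k-w_{k-1})\le\epsilon-\beta B$ and apply (10) at time $k+n$. Either way, $M(h_k-u_{k+n})\le\gamma M(\Theta_k)+e'$, where

$$\begin{aligned}\Theta_k&=(1-\bar\mu)h_{k-1}+\bar\mu h_k-(1-\mu)h_{k+n-1}-\mu u_{k+n}\\&=p\,(h_{k-1}-u_{k+n})+(\mu-p)(h_k-u_{k+n})\\&\qquad+(1-\bar\mu-p)(h_{k-1}-h_{k+n-1})+(p+\nu)(h_k-h_{k+n-1}).\end{aligned}$$

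The four weights are non-negative because $p=\min\{\mu,1-\bar\mu\}$. On the four differences, $M$ is at most $f(n+1)-e$, $f(n)-e$, $f(n)$ and $f(n-1)$, respectively. Hence (11) holds with $c=(1-\gamma\mu)e+e'$. Lemma 8 and Step 1 give $\Omega D\le c$.

*Step 3: solving for $D$.* By (8) and $\gamma(1-\kappa)=\xi(1-\gamma\kappa)$,

$$\begin{aligned}\lambda\ge\kappa:&\quad c=(1-\gamma\kappa)\eta+\gamma\nu D,&\quad\Omega-\gamma\nu&=(1-\gamma\kappa)(1-\xi+\sigma);\\ \lambda<\kappa:&\quad c=(1-\gamma\lambda)\eta+\xi\gamma\nu D,&\quad\Omega-\xi\gamma\nu&=(1-\gamma\lambda)(1-\xi+\sigma).\end{aligned}$$

In both cases $\Omega D\le c$ becomes $D\le\eta/(1-\xi+\sigma)$. ∎

## Appendix B. Proof of Theorem 5

We keep the sequences of Appendix A. Constants in $O(\cdot)$ depend only on κ and λ. Since κ < 1 and γ ≥ 1/2, we have $\epsilon+\delta=O(\eta)$. We first bound the second differences of $w_k$, and then use them to bound the first differences.

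We need the following special case of Denisov & Wachtel (2015, Theorems 1 and 3 and Example 2).

**Fact.** *Let $S_n$ be a planar random walk started in the open positive quadrant, with exit time τ. Assume that its increments are bounded and centered, that their coordinates have correlation $-\rho\in(-1,1)$, and that the steps (1,0) and (0,1) have positive probability. Let $\alpha=\arccos0/\arccos\rho$. Then $n^\alpha\,\mathbb P(\tau>n)$ has a finite positive limit. Moreover, given $\tau>n$, the law of $S_n/\sqrt n$ converges weakly to a law with a density on the quadrant.*

The assumption on the steps ensures that the starting point lies in their set $K_+$, on which the limit is positive.

Define

$$y_k=(1-\kappa)v_k+\kappa w_k,\quad g_k=w_k-x_k,\quad c_k=2w_k-w_{k-1}-w_{k+1},\quad\hat c_k=c_k+g_{k+1}.$$

By (7), $g_k\ge-\eta$. Put $C=M(\hat c_k)+\eta$, so that $M(c_k)\le C$ and $M(\hat c_k)\le C$. By (2), (4), (7) and Lemma 1(i), for all $k$ and $n$,

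$$w_k=T^{\pi_{k+1}}y_k,\qquad w_n\ge T^{\pi_{k+1}}y_n-\delta,\qquad x_{k+1}=T^{\pi_{k+1}}\big((1-\lambda)w_k+\lambda x_{k+1}\big).\tag{13}$$

Lemma 1(iii) gives

$$y_k=\lambda w_k+(1-\lambda)w_{k-1}+\nu g_k+(1-\kappa)\epsilon_k.\tag{14}$$

Let $I$ and $K$ equal 0 with probability λ and 1 otherwise. Let $J$ equal 0, 1, 2 with probabilities κ, $1-\lambda-2\nu$, ν. All three have mean $1-\lambda$, and $\mathbb EJ^2=\mathbb EI^2+2\nu$. Using $g_k\ge-\eta$ and $g_k=\hat c_{k-1}-c_{k-1}$ in (14), we obtain

$$\mathbb E\,w_{k-I}-O(\eta)\le y_k\le\mathbb E\,w_{k-J}+\nu\hat c_{k-1}+O(\eta).\tag{15}$$

For integers $i,j\ge0$, let

$$\Phi_k(i,j)=(i+j)w_k-jw_{k-i}-iw_{k+j}=\sum_{t=1}^{i}jt\,c_{k-i+t}+\sum_{t=1}^{j-1}it\,c_{k+j-t}.$$

The weights on the right sum to $\Delta(i,j)=ij(i+j)/2$. Therefore

$$U(i,j):=C\Delta(i,j)-M(\Phi_k(i,j))\ge0.$$

Steps 1 and 2 prove that

$$C\le O\big(\eta(1-\gamma)^{3/2-\alpha}\big).\tag{16}$$

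In those steps we may assume $C>0$.

*Step 1: $U(2,1)=O(\eta)$.* For $m\in\{1,2\}$, let $\psi_k^m=(m+1)w_k-w_{k-m}-mx_{k+1}$. Thus $\psi_k^1=\hat c_k$ and $\psi^2_k=2\hat c_k+c_{k-1}$. By (13), (14) and $g_{k-m}\ge-\eta$,

$$\psi_k^m\le\gamma P_k\big[\lambda\psi_k^m+(1-\lambda)\Phi_{k-1}(m,1)+(m+1)\nu g_k\big]+O(\eta).$$

For $m=1$ and $m=2$, the bracket equals, respectively,

$$\lambda\hat c_k+2\nu\hat c_{k-1}+(1-\lambda-2\nu)c_{k-1},$$

$$2\lambda\hat c_k+3\nu\hat c_{k-1}+(2-\lambda-3\nu)c_{k-1}+(1-\lambda)c_{k-2}.$$

The weights sum to 1 and to 3. Let $q=\min\{\lambda/2,\,1-\lambda-2\nu\}>0$. The weights remain non-negative if we subtract $q\psi_k^2$ from the first bracket and $q\Phi_{k-1}(2,1)=q(2c_{k-1}+c_{k-2})$ from the second. With $V=3C-M(\psi_k^2)\ge0$, it follows that

$$C-\eta\le\gamma(C-qV)+O(\eta),\qquad3C-V\le\gamma\big(3C-qU(2,1)\big)+O(\eta).$$

As $C>0$ and γ ≥ 1/2, the first inequality gives $V=O(\eta)$. The second then gives $U(2,1)=O(\eta)$.

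*Step 2: three walks.* Take $I,J,K$ independent. For $i\ge2$ and $j\ge1$, set $i'=i+I-J\ge0$ and $j'=j+J-K\ge0$. The variables $i'+j'$, $j'$ and $i'$ have means $i+j$, $j$ and $i$, and are independent of $J$, $I$ and $K$, respectively. Hence

$$\mathbb E\,\Phi_{k-J}(i',j')=(i+j)\,\mathbb Ew_{k-J}-j\,\mathbb Ew_{k-i-I}-i\,\mathbb Ew_{k+j-K}.\tag{17}$$

This identity holds for any sequence. Applying it to $-k^2/2$, for which $c_k\equiv1$, gives

$$\mathbb E\,\Delta(i',j')=\Delta(i,j)-\nu(i+j).\tag{18}$$

By (13), (15) and (17),

$$\Phi_k(i,j)\le\gamma P_k\big[\mathbb E\,\Phi_{k-J}(i',j')+\nu(i+j)\hat c_{k-1}\big]+(i+j)\,O(\eta).$$

Apply $M$ and use (18). The two terms $\gamma\nu(i+j)C$ cancel, and

$$U(i,j)\ge\gamma\,\mathbb E\,U(i',j')+(1-\gamma)C\Delta(i,j)-(i+j)\,O(\eta).\tag{19}$$

Let $(i_n,j_n)$ be the walk with these increments, started at (2,1). Let τ be the first time that $i_n\le1$ or $j_n=0$. Since Δ is non-negative up to and including time τ, summing (18) shows that $\mathbb E\sum_{n<\tau}(i_n+j_n)\le3/\nu$. Iterating (19), and using $U\ge0$ and Step 1, we get

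$$C\,(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E\big[\Delta(i_n,j_n);\tau>n\big]=O(\eta).\tag{20}$$

The increments $I-J$ and $J-K$ have correlation $-\operatorname{Var}J/(\operatorname{Var}I+\operatorname{Var}J)=-\rho$. The outcomes $(I,J,K)=(1,0,0)$ and $(1,1,0)$ give the steps (1,0) and (0,1). So the Fact applies to $(i_n-1,j_n)$.

The function Δ is homogeneous of degree 3 and positive inside the quadrant. The expectation in (20) is therefore at least a positive constant times $n^{3/2-\alpha}$, for all $n\ge1$. Keep only the terms with $1\le(1-\gamma)n\le2$, for which $\gamma^n\ge1/16$. This proves (16).

*Step 3: first differences.* Now couple $J$ and $K$ so that $(J,K)$ equals (2,1), (0,1), (1,1), (0,0) with probabilities ν, ν, $1-\lambda-2\nu$, λ. Let $\tilde f(n)=M(w_k-w_{k+n})$. By (13) and (15), for $n\ge1$,

$$\tilde f(n)\le\gamma\big[\nu\tilde f(n+1)+(1-2\nu)\tilde f(n)+\nu\tilde f(n-1)\big]+\gamma\nu C+O(\eta).$$

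Apply Lemma 8 with $(\nu,0)$ in place of $(p,\nu)$, so that its Ω is at least $\sqrt{\gamma(1-\gamma)\nu}$. Since α > 3/2, (16) gives $\tilde f(1)\le O(\eta(1-\gamma)^{1-\alpha})$. By (12), $D\le\tilde f(1)$, and Lemma 7 completes the proof. ∎

## Appendix C. Proof of Theorem 6

The upper bounds follow from Theorem 3 and Corollary 4. In both constructions below $v^*=0$, and actions can be duplicated so that all states have equally many.

### C.1 A wave on a cycle

Let κ, λ < 1. For a complex number ζ with $|\zeta|=1$, put

$$\varphi_t=\frac{\gamma(1-t)\zeta}{1-\gamma t\zeta},\qquad d=\frac{(1-\gamma\kappa)\delta}{2},\qquad A=\frac{\epsilon+d/|1-\gamma\lambda\zeta|}{1-|\varphi_\lambda|}.$$

We claim that

$$(1-\xi)L^*\ge\delta+A\,|\xi-\varphi_\kappa|.\tag{21}$$

By continuity, we may assume that $\zeta^n=1$ for some $n$. Take the states $\mathbb Z_n$. Each state $s$ has two actions leading to $s+1$, with rewards 0 and $-2d$. Every policy on this cycle is within $2d/(1-\gamma\kappa)=\delta$ of being κ-greedy.

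Let $\chi(s)=\chi_0\zeta^s$, where $|\chi_0|=1$ and $(\xi-\varphi_\kappa)\chi_0=|\xi-\varphi_\kappa|$. Then $P^\pi\chi=\zeta\chi$. Let $\omega=\varphi_\lambda/|\varphi_\lambda|$ and $\omega'=(1-\gamma\lambda\zeta)/|1-\gamma\lambda\zeta|$. Choose the errors, and randomize between the two actions, so that

$$\epsilon_k=\epsilon\operatorname{Re}(\omega^k\chi),\qquad r^{\pi_k}=-d+d\operatorname{Re}(\omega'\omega^k\chi).$$

Substitution in (2) shows that $v_k=-d/(1-\gamma)+A\operatorname{Re}(\omega^k\chi)$ is a run. Along it,

$$\xi v_k(0)-(T_\kappa v_k)(0)=A\,|\xi-\varphi_\kappa|\operatorname{Re}\omega^k.\tag{22}$$

Add a state $o$ to which no other state leads. It has the two actions of state 0 and a self-loop with reward $-(1-\gamma)\ell$, where $\ell\ge0$. Give it the initial value and the errors of state 0. Let $\pi_{k+1}$ take the loop whenever

$$-(1-\xi)\ell+\xi v_k(o)\ge(T_\kappa v_k)(0)-\delta,\tag{23}$$

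and otherwise act as in state 0. The left side of (23) is the surrogate value of the loop, and $(T_\kappa v_k)(o)$ is the larger of it and $(T_\kappa v_k)(0)$. So this is still a run.

Suppose that $(1-\xi)\ell<\delta+A|\xi-\varphi_\kappa|$ and that the loop is taken only finitely often. Then $v_k(o)=v_k(0)$ for all large $k$. Since $\limsup_k\operatorname{Re}\omega^k=1$, (22) implies that (23) holds infinitely often, a contradiction. Each policy that takes the loop loses ℓ at $o$, which proves (21).

To evaluate (21), let $b=|1-\zeta|$, which can be any number in [0,2]. Then

$$|1-\gamma t\zeta|^2=(1-\gamma t)^2+\gamma tb^2,\qquad|\xi-\varphi_\kappa|=\frac{\xi b}{|1-\gamma\kappa\zeta|}.$$

*Part (b).* Take $b=\sqrt{1-\gamma}$. With constants depending on κ and λ, both $1-|\varphi_\lambda|$ and $1-\xi$ are $O(1-\gamma)$. Also $|\xi-\varphi_\kappa|\ge(1-\kappa)b/4$, and the numerator of $A$ is at least $\epsilon+(1-\kappa)\delta/4$. The claim follows from (21).

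*Part (a).* The case κ = λ = 1 is covered by (c). For λ = κ < 1, take the largest $b\le2$ with $\gamma\kappa b^2\le2(1-\gamma\kappa)(1-\gamma)$. Then $N=|1-\gamma\kappa\zeta|$ satisfies $N\le\sqrt3(1-\gamma\kappa)$ and $N-\gamma(1-\kappa)\le2(1-\gamma)$.

Let $m=(1-\xi)\Lambda/\sqrt2$. We have $m\le b/(2(1-\gamma))$ and $(1-\xi)m\le1$. Therefore

$$\begin{aligned}\delta+A|\xi-\varphi_\kappa|&=\delta+\Big(\epsilon+\frac dN\Big)\frac{\xi b}{N-\gamma(1-\kappa)}\\&\ge m\Big((1-\xi)\delta+\xi\epsilon+\frac{\xi\delta}{2\sqrt3}\Big)\ge\frac{m\eta}{2\sqrt3}.\end{aligned}$$

By (21), $L^*\ge\eta\Lambda/(2\sqrt6)\ge\eta\Lambda/5$.

### C.2 Two alternating policies

For part (c), let $\ell=\eta/(1-\xi)^2$ and take four states $0,1,h,o$. The state $o$ is absorbing, with reward 0. The other actions are:

- from 0, 1 or $h$, move to $h$ with reward 0;
- from 0 or 1, move to $o$ with reward $-\xi\ell$;
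- for $i\in\{0,1\}$, from $i$ or $h$, move to $i$ with reward $-(1-\gamma)\ell$.

Let $\{i,j\}=\{0,1\}$. The policy $\pi^{(i)}$ moves from $i$ and $h$ to $i$, and from $j$ to $o$. Its value is $-\ell$ at $i$ and $h$, and $-\xi\ell$ at $j$. Let $v$ be this value with error $+\epsilon$ at $j$ and $-\epsilon$ elsewhere.

Define $u(o)=-\xi\epsilon$, and $u=-\xi(\ell+\epsilon)$ at the other states. For $y=(1-\kappa)v+\kappa u$, we have

$$\gamma y(o)=-\xi\epsilon,\qquad\gamma y(h)=\gamma y(i)=-\xi(\ell+\epsilon),\qquad-(1-\gamma)\ell+\gamma y(j)=u(j)-(1-\gamma\kappa)\delta .$$

Thus $T^\pi y\le u$ for every π. So $u$ is a supersolution of the surrogate Bellman equation, and $T_\kappa v\le u$.

On the other hand, $T_\kappa^{\pi^{(j)}}v$ equals $u$ at $i$ and $o$. At $j$ and $h$ it equals

$$-(1-\xi)\ell+\xi(\epsilon-\xi\ell)=-\xi(\ell+\epsilon)-\delta .$$

Hence $\pi^{(j)}$ is an admissible successor of $\pi^{(i)}$. A run with λ = 1 can alternate between these two policies forever, and each has loss ℓ. ∎
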